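# Minimax estimation of a negative extreme-value index in a location-dispersion regression model

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the model $Y=a(x)+b(x)Z$ when $a$ and $b$ are unknown $s$-Hölder functions of $d$ variables and $Z$ has a finite endpoint, with extreme-value index $\gamma\in[-1,0)$. The density of $Z$ satisfies a differentiable second-order condition whose exponent, like $s$, is known. For a random design with density bounded above and below, we find the minimax rate for estimating $\gamma$, up to a factor $n^{o(1)}$, for all $s$ and $d$. Below an explicit critical dimension, the rate of the iid case is attained. Above it, every estimator loses a power of $n$. In high dimension, the optimal exponent is attained with pairs of neighbouring extremes, which resolve the tail more finely than the fitted boundary does. The critical dimension is the same for regular fixed designs.

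**MSC2020 subject classifications:** Primary 62G32; secondary 62C20, 62G08.

**Keywords and phrases:** Curse of dimensionality, extreme-value index, frontier, minimax rate, residuals.

## 1. Introduction

Production costs, auction bids and records are examples of variables whose range ends at a boundary that depends on a covariate $x\in\mathbb R^d$. Their behaviour near this frontier is governed by a negative extreme-value index $\gamma$ [10]. The index drives the extrapolation to extreme quantiles, as well as the rates and limit laws of frontier estimators [2, 11]. Local estimators of $\gamma$ use few observations and deteriorate quickly as $d$ grows.

The location-dispersion model $Y=a(x)+b(x)Z$ offers a remedy: fit the covariate effects, then pool the extreme residuals. For heavy-tailed $Z$, Ag Ahmad, Deme, Diop, Girard and Usseglio-Carleve [1] show that the Hill estimator of the residuals has the iid rate, up to logarithms, under an inequality linking $d$ to the second-order parameter. A general theory of such estimators is given in [9]. These are sufficient conditions for particular estimators. They do not say when the model itself removes the effect of the dimension, or what is possible when it does not.

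The question is acute when $Z$ has a finite endpoint. The informative observations then lie at a vanishing distance from the frontier, and this distance competes with the error of the fitted frontier. Hall and Van Keilegom [11] propose a Hill-type estimator based on residuals and leave its optimal tuning aside. Jirak, Meister and Reiß [13] use a local negative Hill estimator to build adaptive frontier estimators. In both papers the minimax theory concerns the frontier. Drees, Neumeyer and Selk [5] study the residual distribution function and leave its tail for future work. To our knowledge, the minimax rate for the index was not known.

We determine it here for $\gamma\in[-1,0)$. Let the density of $Z$ at distance $z$ from its endpoint be $cz^{\alpha-1}(1+O(z^\beta))$, where $\alpha=-1/\gamma$, with matching bounds on the derivatives of the remainder. Let $a$ and $b$ be $s$-Hölder. For a random design, under the assumptions of Section 4, the minimax rate is $n^{-\kappa+o(1)}$, with

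$$
\kappa=\min\left\{\frac{\beta}{\alpha+2\beta},\ \frac{\beta(1+\zeta)}{(\alpha\wedge2)+d/s}\right\},\qquad 
\zeta=\frac{\big(d/s-2\beta-2(\alpha-2)_+\big)_+}{4\alpha+2\beta-1+d/(s\wedge1)}.
$$

The first term is the iid exponent of Hall and Welsh [12]. It is the smaller one exactly when $d/s\le 2\beta+(\alpha-2)_+$. This threshold also holds for fixed designs on the cube of the kind used in [1].

Our estimators borrow several ideas. Exponential moments were used for endpoint estimation in [8], and we remove their bias by Richardson extrapolation. Frontiers were recovered from the centre of a location-scale model in [7]. Differences of replicates give the modulus of a characteristic function in [3], and close pairs of design points are used for variance estimation in [4, 15]. The main work lies in the lower bound. It shows that an isolated extreme carries almost no information on the fine structure of the tail, and that no cluster of extremes is essentially more informative than a pair.

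Section 2 sets out the model and Section 3 the estimators. The results are stated in Section 4 and illustrated in Section 5. The Appendix contains the proofs.

## 2. Location-dispersion regression model for short-tailed distributions

Let $\Pi=[0,1]^d$ and

$$
Y=a(x)+b(x)Z,\qquad x\in\Pi, \tag{2.1}
$$

with $b>0$. We work with the lower tail; for an upper tail, replace $Y$ by $-Y$. Adding a multiple of $b$ to $a$ shifts $Z$, so we take the endpoint of $Z$ to be $0$. The function $a$ is then the frontier. We assume that $Z>0$ and that its distribution function $F$ has, on $(0,1]$, the density

$$
f(z)=cz^{\alpha-1}(1+\ell(z)),\qquad \ell(z)=O(z^\beta). \tag{2.2}
$$

In the usual notation, $\gamma=-1/\alpha$ and $\rho=-\beta/\alpha$, and the iid rate $n^{-\beta/(\alpha+2\beta)}$ is $n^{\rho/(1-2\rho)}$. Since $\alpha$ will range over a compact interval, estimating $\alpha$ and estimating $\gamma$ are equivalent.

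Let $z_\mu$ be the quantile of order $\mu$ of $Z$, with $z_0=0$. The conditional quantiles of $Y$ are $q_\mu=a+z_\mu b$. Hence

$$
a=q_0=q_{1/4}-\lambda\,(q_{3/4}-q_{1/4}),\qquad \lambda=\frac{z_{1/4}}{z_{3/4}-z_{1/4}}, \tag{2.3}
$$

and, for $\mu<\mu'\to0$, the extrapolation factor between two extreme conditional quantiles is

$$
\frac{q_\mu(x)-a(x)}{q_{\mu'}(x)-a(x)}=\Big(\frac{\mu}{\mu'}\Big)^{1/\alpha}\big(1+O(\mu'^{\,\beta/\alpha})\big). \tag{2.4}
$$

Near the frontier, the dispersion only multiplies tail probabilities by $b(x)^{-\alpha}$, like the scedasis of [6]. We shall therefore not need to rescale the residuals.

## 3. Inference

We observe $(X_i,Y_i)$, $i=1,\dots,n$, from (2.1). Independent fair coins split the indices into two sets $I_1$ and $I_2$. The frontier is fitted on $I_1$ and the index is estimated on $I_2$. Estimators are given an arbitrary value when their definition does not make sense.

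Let $\mathcal H(L)$ be the set of functions on $\Pi$ whose derivatives of order at most $\lceil s\rceil-1$ are bounded by $L$, those of order $\lceil s\rceil-1$ being Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

### 3.1. Estimation of the frontier

Divide $\Pi$ into cubes of side $h$, called *cells*, where $1/h$ is an integer. For a cell $Q$ and a function $g$, let $e_{Q,\mu}(g)$ be the empirical $\mu$-quantile of $\{Y_i-g(X_i): i\in I_1,\ X_i\in Q\}$, which is the minimum if $\mu=0$. Let $\hat q_\mu$ be a measurable minimiser of $\max_Q|e_{Q,\mu}(g)|$ over the compact set $\mathcal H(L+L^2)$. By (2.3), two estimators of $a$ are $\hat q_0$ and

$$
\check a=\hat q_{1/4}-\hat\lambda\,(\hat q_{3/4}-\hat q_{1/4}),\qquad 
\hat\lambda=\max_{i\in I_1}\frac{\hat q_{1/4}(X_i)-Y_i}{\hat q_{3/4}(X_i)-\hat q_{1/4}(X_i)}.
$$

The first is meant for $\alpha\le2$ and the second for $\alpha>2$. Given an estimator $\hat a$, the residuals are $R_i=Y_i-\hat a(X_i)$, $i\in I_2$.

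### 3.2. Estimation of the index from single residuals

Fix an integer $J\ge1$ and set, for $j=1,\dots,J+1$,

$$
p_j=\frac{(-1)^{j-1}}{c_J}\binom{J}{j-1},\qquad c_J=\int_0^\infty e^{-y}(1-e^{-y})^J\,\frac{dy}{y}.
$$

Then $\sum p_j=0$ and, by Frullani's formula, $\sum p_j\log j=-1$. For $t>0$, define

$$
S_n(t)=\sum_{i\in I_2}e^{-tR_i},\qquad \hat\alpha_n=\sum_{j=1}^{J+1}p_j\log S_n(jt). \tag{3.1}
$$

The error of $\hat a$ multiplies the mean of $S_n(t)$ by an analytic function of $t$. The weights cancel the first $J$ Taylor coefficients of its logarithm.

### 3.3. Estimation of the index from close pairs

Divide $\Pi$ into cubes of side $r\le h$, and let $\mathcal P$ be the set of pairs $i<j$ in $I_2$ whose design points share one of these cubes. Let $W:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let $K(y)=\int_1^2\cos(xy)\,dx$, a square integrable function. For a window $\bar\delta>0$, define

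$$
T_n(t)=\sum_{(i,j)\in\mathcal P}W(R_i/\bar\delta)\,W(R_j/\bar\delta)\,K\big(t(R_i-R_j)\big),\qquad 
\tilde\alpha_n=\frac12\sum_{j=1}^{J+1}p_j\log T_n(jt). \tag{3.2}
$$

The window selects observations near the frontier. Most of the error of $\hat a$ cancels in $R_i-R_j$, so $1/t$ may be much smaller than that error.

## 4. Main results

Fix $s,\beta>0$, $\alpha_{\max}>1$, an integer $j_0>\alpha_{\max}+\beta$ and a constant $L>1$. For the lower bounds, $L$ must exceed a constant depending only on $\alpha_{\max}$. The first assumption describes the sampling.

**(H.1)** The $Z_i$ are iid and independent of the design. Either the design is *random*: the $X_i$ are iid with a density between $1/L$ and $L$ on $\Pi$. Or it is *fixed*: every cube in $\Pi$ of volume $V\ge L/n$ contains between $nV/L$ and $LnV$ design points.

The designs of [1] on $\Pi$ are of the second kind. The other assumptions concern the functions, the tail and the quartiles.

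**(H.2)** $a,b\in\mathcal H(L)$ and $b\ge1/L$.

**(H.3)** (2.2) holds with $\alpha\in[1,\alpha_{\max}]$, $c\in[1/L,L]$, and $|z^j\ell^{(j)}(z)|\le Lz^\beta$ for $0<z\le1$ and $0\le j\le j_0$.

**(H.4)** $z_{3/4}\le L$, $z_{3/4}-z_{1/4}\ge1/L$, and $|F(z_\mu+y)-\mu|\ge|y|/L$ for $|y|\le1/L$ and $\mu\in\{1/4,3/4\}$.

Let $\mathcal M$ be the set of triples $(a,b,F)$ satisfying (H.2)–(H.4). Tuning parameters depend on $n$. In Theorems 4.1–4.3 the triple may also vary with $n$ in $\mathcal M$, so these results are uniform. We begin with the frontier.

**Theorem 4.1.** *Assume (H.1)–(H.4) and $h\to0$. Consider either*

*(i) $\hat a=\hat q_0$ and $\delta=h^s$, with $nh^{d+s\alpha}/\log n\to\infty$, or*

*(ii) $\hat a=\check a$ and $\delta=h^s\vee(\log n/n)^{1/\alpha}$, with $nh^{d+2s}/\log n\to\infty$.*

*There is a constant $C$ such that, with probability tending to one, $\Delta=a-\hat a$ satisfies, for all $x,x'\in\Pi$,*

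$$
|\Delta(x)|\le C\delta,\qquad |\Delta(x)-\Delta(x')|\le C\delta\,(\|x-x'\|/h)^{s\wedge1}. \tag{4.1}
$$

The next result applies to any preliminary estimator.

**Theorem 4.2.** *Assume (H.1)–(H.3). Let $\hat a$ be computed on $I_1$, with $\|\hat a-a\|_\infty\le C\delta$ with probability tending to one. Suppose $t\to\infty$, $k_n=nt^{-\alpha}\to\infty$ and $t\delta\to0$. Then:*

*(i) $\hat\alpha_n-\alpha=O_{\mathbb P}\big(k_n^{-1/2}+t^{-\beta}+(t\delta)^J\big)$.*

*(ii) If moreover $\sqrt{k_n}\,(t^{-\beta}+(t\delta)^J)\to0$, then*

$$
\frac{\sqrt{S_n(t)}}{\sigma_J(\alpha)}(\hat\alpha_n-\alpha)\xrightarrow{d}\mathcal N(0,1),\qquad 
\sigma_J^2(\alpha)=\sum_{j,l=1}^{J+1}p_jp_l\Big(\frac{jl}{j+l}\Big)^\alpha>0.
$$

The approach of [1, 9] bounds the effect of the first stage by the largest relative error of the extreme residuals. Here that would require $\sqrt{k_n}\,t\delta\to0$, which is the case $J=1$. With $J$ large, it is enough that $t\delta$ decays like some power of $n$. Close pairs allow $t\delta\to\infty$.

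**Theorem 4.3.** *Assume (H.1)–(H.3). Let $\hat a$ be computed on $I_1$ and satisfy (4.1) with probability tending to one. Suppose $\bar\delta=\delta\log n\to0$, $nh^d/\log n\to\infty$ and $n^2r^d\to\infty$. For a fixed design, suppose also $nr^d\to\infty$. If*

$$
B_n=t^{-\beta}+(t\delta)^{-J}+\big(t\delta(r/h)^{s\wedge1}\big)^J\quad\text{and}\quad 
V_n=(1+nh^d\bar\delta^\alpha)\,\frac{\bar\delta^{2\alpha-1}t^{4\alpha-1}}{n^2r^d}
$$

*tend to zero, then $\tilde\alpha_n-\alpha=O_{\mathbb P}(B_n+\sqrt{V_n})$.*

We now turn to optimality. An exponent $\kappa(\cdot)$ is *attainable* if, for every $\eta>0$, some estimator $\alpha_n$ satisfies

$$
\sup_{\mathcal M}\mathbb P\big(|\alpha_n-\alpha|>n^{-\kappa(\alpha)+\eta}\big)\to0.
$$

The estimator may use the constants defining $\mathcal M$, but not $\alpha$. A number $\kappa$ *cannot be exceeded at* $\alpha^*$ if, for every $\eta>0$,

$$
\liminf_{n\to\infty}\ \inf_{\alpha_n}\ \sup_{\mathcal M,\ |\alpha-\alpha^*|\le1/\log n}\mathbb P\big(|\alpha_n-\alpha|>n^{-\kappa-\eta}\big)\ge\frac12,
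$$

where the infimum is over all estimators, randomised or not. Put $\bar\alpha=\alpha\wedge2$, $\tau=d/s$, $D=d/(s\wedge1)$ and, for $D'\in\{0,D\}$,

$$
\zeta_{D'}=\frac{\big(\tau-2\beta-2(\alpha-2)_+\big)_+}{4\alpha+2\beta-1+D'},\qquad 
\kappa(\alpha,\zeta)=\min\left\{\frac{\beta}{\alpha+2\beta},\ \frac{\beta(1+\zeta)}{\bar\alpha+\tau}\right\}.
$$

The following is our principal result.

**Theorem 4.4.** *Assume (H.1)–(H.4) with a random design. The exponent $\kappa(\alpha,\zeta_D)$ is attainable, and cannot be exceeded at any $\alpha\in[1,\alpha_{\max})$.*

There are thus three regimes.

- If $\tau\le2\beta+(\alpha-2)_+$, the iid exponent holds.
- If $2\beta+(\alpha-2)_+<\tau\le2\beta+2(\alpha-2)_+$, the rate is $\delta_0^\beta$, where $\delta_0=n^{-1/(\bar\alpha+\tau)}$ is the accuracy of the fitted frontier. This regime exists only for $\gamma>-1/2$.
- For larger $\tau$, the rate is $\delta_0^{\beta(1+\zeta_D)}$. The tail can be resolved at the distance $\delta_0^{1+\zeta_D}$ from a frontier fitted only to within $\delta_0$.

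By (2.4), the same exponent governs the relative error of the extrapolation factor between two levels $\mu=n^{-c_1}$ and $\mu'=n^{-c_2}$, for $c_1>c_2\ge1$.

A fixed design need not contain very close pairs, and this can affect the third regime.

**Theorem 4.5.** *Assume (H.1)–(H.4) with a fixed design.*

*(i) The exponent $\kappa(\alpha,\zeta_D\wedge(\bar\alpha/D))$ is attainable.*

*(ii) It cannot be exceeded at $\alpha\in[1,\alpha_{\max})$ if $\zeta_D<\bar\alpha/D$, or if $s\le1$ and the design points are at least $n^{-1/d}/L$ apart.*

*(iii) In all cases, $\kappa(\alpha,\zeta_0)$ cannot be exceeded at any $\alpha\in[1,\alpha_{\max})$.*

The condition $\zeta_D<\bar\alpha/D$ covers the first two regimes. It also holds for all $\alpha$ and $\beta$ when $s=2$ and $d\le3$. Outside the cases in (ii), our bounds for fixed designs do not match. The critical dimension is nevertheless determined for every design in (H.1).

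**Corollary 4.1.** *Assume (H.1)–(H.4) and let $\alpha^*\in[1,\alpha_{\max})$. If $d/s<2\beta+(\alpha^*-2)_+$, some estimator has error $O_{\mathbb P}(n^{-\beta/(\alpha+2\beta)})$, uniformly over the triples with $\alpha$ in a neighbourhood of $\alpha^*$. If $d/s>2\beta+(\alpha^*-2)_+$, some exponent strictly smaller than $\beta/(\alpha^*+2\beta)$ cannot be exceeded at $\alpha^*$.*

Only Theorem 4.3 uses the derivatives of $\ell$ in an upper bound. Corollary 4.1 therefore remains true if (H.3) is imposed for $j=0$ alone.

## 5. Illustration

Take $s=2$ and $\beta=1$. The class then contains Gamma errors with a smoothly varying scale, as in the simulations of [11]. Table 1 gives the exponents of Theorem 4.4.

*Table 1. Minimax exponents for a random design, with $s=2$ and $\beta=1$.*

| $\gamma$ | First regime | Second regime | Third regime |
|---|---|---|---|
| $-1$ | $\frac13$ for $d\le4$ | none | $\frac{3}{d+5}$ for $d>4$ |
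| $-1/2$ | $\frac14$ for $d\le4$ | none | $\frac{3d+14}{(d+4)(d+9)}$ for $d>4$ |
| $-1/4$ | $\frac16$ for $d\le8$ | $\frac{2}{d+4}$ for $8<d\le12$ | $\frac{3d+22}{(d+4)(d+17)}$ for $d>12$ |

For comparison, with $\delta=\delta_0$ and the iid-optimal $t$, the condition $\sqrt{k_n}\,t\delta=O(1)$ reads $\tau\le(\alpha+2\beta)/(1+\beta)-\bar\alpha$. It allows only $d=1$ in the first and last rows, and no dimension in the second.

## Appendix A: Proofs

Paragraph A.1 contains four analytic lemmas. Paragraph A.2 develops the lower bound construction, and Paragraph A.3 proves the theorems. Constants $C$ may change from line to line. They may depend on any fixed parameter, including $J$, $\eta$ and the order of a moment, but not on $n$.

### A.1. Auxiliary lemmas

The first lemma is a sampling inequality of the type found in [14].

**Lemma A.1.** *Let $g\in\mathcal H(L')$ for a fixed $L'$. If every cell contains a point where $|g|\le2h^s$ and $h$ is small enough, then $g$ satisfies both bounds in (4.1) with $\delta=h^s$.*

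*Proof.* Let $x\in\Pi$ and let $P$ be the Taylor polynomial of $g$ at $x$ of degree $\lceil s\rceil-1$. Take a cube containing $x$ and made of $N^d$ cells, and let $\|P\|$ be the supremum of $|P|$ on it. On this cube, $|g-P|\le C(Nh)^s$, and Markov's polynomial inequality gives $|\nabla P|\le C\|P\|/(Nh)$, with $C$ independent of $N$. Fix $N$ so large that $P$ oscillates by at most $\|P\|/2$ on each cell. Then $\|P\|\le\|P\|/2+Ch^s$, so $|g(x)|=|P(x)|\le Ch^s$. If $s>1$, we also get $|\nabla g(x)|=|\nabla P(x)|\le Ch^{s-1}$. If $s\le1$, the second bound is the Hölder condition. □

**Lemma A.2.** *Let $\Lambda$ be a probability measure on $[-\delta,\delta]$, and let $M(t)$ be either $\int e^{-ty}\Lambda(dy)$ or $\int\cos(ty)\Lambda(dy)$. As $t\delta\to0$, we have $M(jt)\to1$ for each $j$ and $\sum_jp_j\log M(jt)=O((t\delta)^J)$, uniformly in $\Lambda$.*

*Proof.* The function $M$ is entire and $|M(z)-1|\le1/2$ for complex $|z|\le1/(3\delta)$. Cauchy's inequalities give $|(\log M)^{(J)}(z)|\le C\delta^J$ for $|z|\le1/(6\delta)$. The sum is a constant multiple of a $J$th finite difference with step $t$. □

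**Lemma A.3.** *Assume (H.3) and $\bar\delta\to0$. Let $w$ be smooth, equal to $1$ on $[0,\bar\delta/(2L)]$ and to $0$ beyond $3L\bar\delta$, with $|z^jw^{(j)}(z)|\le C_j$ for all $j$. As $y\bar\delta\to\infty$,*

$$
\int_0^\infty f(z)w(z)e^{\mathrm iyz}dz=c\,\Gamma(\alpha)e^{\mathrm i\pi\alpha/2}y^{-\alpha}\big\{1+O(y^{-\beta}+(y\bar\delta)^{-J})\big\}.
$$

*Proof.* For $x>0$, $\int_0^\infty z^{\alpha-1}e^{-(x-\mathrm iy)z}dz=\Gamma(\alpha)(x-\mathrm iy)^{-\alpha}$. With the extra factor $1-w$, the integral is $O(y^{-N}\bar\delta^{\alpha-N})$ uniformly in $x$, by $N>\alpha+J$ integrations by parts. Letting $x\to0$ gives the main term.

Split the integral of $z^{\alpha-1}\ell(z)w(z)e^{\mathrm iyz}$ with the factors $W(yz)$ and $1-W(yz)$. The first part is $O(y^{-\alpha-\beta})$. After $j_0$ integrations by parts, the second is at most $Cy^{-j_0}\int_{1/y}^\infty z^{\alpha+\beta-1-j_0}dz=O(y^{-\alpha-\beta})$. □

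The last lemma adds vanishing moments to a perturbation of the type used in [12]. Fix $\alpha\in[1,\alpha_{\max})$. Let $f_0(z)=c_0z^{\alpha-1}e^{-\vartheta(z)}$ be a probability density on $(0,\infty)$, where $\vartheta$ is smooth, convex, zero on $[0,1]$ and of slope $1$ on $[2,\infty)$. This density is log-concave.

**Lemma A.4.** *Let $J\ge1$, $u\to0$ and $\epsilon_n=u^\beta/\log n$. For large $n$, there are densities $f_\epsilon$, $0\le\epsilon\le\epsilon_n$, starting at $f_0$ and equal to $f_0$ on $[u,\infty)$, with the following properties.*

*(i) $f_\epsilon$ satisfies (H.3) and (H.4), with $\alpha+\epsilon$ in place of $\alpha$.*

*(ii) For $0<z\le z'\le1$ and $k\le J$,*

$$
f_\epsilon(z)\le Cz^{\alpha-1},\qquad |z^kf_\epsilon^{(k)}(z)|\le Cf_\epsilon(z),\qquad f_\epsilon(z')\ge\tfrac12(z'/z)^{\alpha-1}f_\epsilon(z).
$$

*(iii) The score $\Psi=\partial_\epsilon\log f_\epsilon$ vanishes beyond $u$. Under $f_\epsilon$ it is centred and $\mathbb E|\Psi(Z)|^p\le Cu^\alpha$ for each $p\ge1$. Moreover $\partial_\epsilon f_\epsilon=H^{(J)}$, where $H$ is supported in $[0,u]$ and $\|H\|_1\le Cu^J$.*

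*Proof.* Choose smooth $\psi_0,\dots,\psi_{J-1}$, supported in $(1/2,1)$, with $\int y^{\alpha-1+l}\psi_j(y)dy=\mathbb 1_{\{j=l\}}$ for $0\le j,l<J$. Put

$$
G_\epsilon(y)=W(4y)(y^\epsilon-1)-\sum_{j<J}\psi_j(y)\int_0^1x^{\alpha-1+j}W(4x)(x^\epsilon-1)\,dx
$$

and $f_\epsilon(z)=f_0(z)\{1+G_\epsilon(z/u)\}$. The moments of $f_\epsilon-f_0$ of orders $0,\dots,J-1$ vanish. Also $1+G_\epsilon(y)=y^\epsilon$ for $y\le1/4$, $G_\epsilon(y)=0$ for $y\ge1$, and $G_\epsilon$ and each of its derivatives are $O(\epsilon)$ on $[1/4,1]$.

These facts give (ii) and the bound $|\Psi(z)|\le C(1+\log(u/z))$ on $(0,u]$. Taking for $H$ the $J$-fold primitive of $\partial_\epsilon f_\epsilon$ gives (iii).

Finally, (2.2) holds with exponent $\alpha+\epsilon$, constant $c_0u^{-\epsilon}\to c_0$ and $\ell(z)=(z/u)^{-\epsilon}\{1+G_\epsilon(z/u)\}-1$. This remainder vanishes for $z\le u/4$. For larger $z$,

$$
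|z^j\ell^{(j)}(z)|\le C\epsilon(1+\log_+(z/u))\le C\epsilon(z/u)^\beta\le Cz^\beta/\log n.
$$

The distribution function is unchanged beyond $u$, so (i) holds for $L$ large. □

### A.2. Preliminary results

We place the same prior on $a$ under each error density $f_\epsilon$, and bound the information that the data carry on $\epsilon$. Throughout this paragraph, $b\equiv1$ and the errors have density $f_\epsilon$. All bounds are uniform in $\epsilon\le\epsilon_n$.

**Scales.** Fix $\alpha\in[1,\alpha_{\max})$, $\nu>0$, $\eta\in(0,1)$ and an integer $J\ge8/\eta$. Put

$$
\delta_0=n^{-1/(\bar\alpha+\tau)},\quad h=1/\lceil\delta_0^{-1/s}\rceil,\quad m=nh^d\asymp\delta_0^{-\bar\alpha},\quad \delta=\frac{\delta_0}{\log n},\quad v=\delta_0^\nu,\quad u=v\delta n^{-\eta}.
$$

These choices ensure that

$$
\delta^\alpha+\delta^2\int_{\delta/2}^\infty(1+z^{-2})f_0(z)\,dz\le C\delta^{\bar\alpha}\log(1/\delta)\le C/m. \tag{A.1}
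$$

In a fixed design, each cell contains at most $Cm$ points. In a random design this holds with probability tending to one. We then condition on an allocation of the points to the cells for which it holds. Given the allocation, the $X_i$ are independent, each with density at most $L^2h^{-d}$ on its cell.

**The prior.** Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to $1$ on $[-1/2,1/2]^d$ and supported in $(-1,1)^d$. Define a vector-valued function $\Phi$ as follows.

- If $s>1$, let $\Phi(y)=\chi(y)\,(1,y)\in\mathbb R^{d+1}$.
- If $s\le1$, divide $[-1/2,1/2]^d$ into cubes of side $\varrho=1/\lceil v^{-1/s}\rceil$ with centres $y^{(k)}$, and let $\Phi(y)=v\big(\chi((y-y^{(k)})/\varrho)\big)_k$.

In both cases $|\Phi|\le C$, and $\Phi=0$ outside $[-1,1]^d$. For a cell $Q$ with centre $x_Q$, write $y=(x-x_Q)/h$ and set

$$
a_Q(x)=\delta\{\theta_Q\,\chi(y/2)+\langle\xi_Q,\Phi(y)\rangle\},\qquad a=\sum_Qa_Q,
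$$

where all coefficients are independent standard Gaussian variables. The supports have bounded overlap, so the Hölder norm of $a$ is at most $C/\log n$ times the largest absolute coefficient. That coefficient is $O_{\mathbb P}(\sqrt{\log n})$. Hence $a\in\mathcal H(L)$ with probability tending to one.

**Free and locked observations.** Fix a cell $Q$ and drop it from $\theta_Q$ and $\xi_Q$. Let $Q^*$ be the concentric cube of side $5h$, which contains the support of $a_Q$. We write $j\in Q^*$ for $X_j\in Q^*$, and indices below range over $Q^*$. Put $y_j=(X_j-x_Q)/h$, $\Phi_j=\Phi(y_j)$ and $\chi_j=\chi(y_j/2)$. Let $\mathcal G_Q$ be generated by the data and the coefficients of all other cells. Standard Gaussian densities are denoted by $\phi$.

On an enlarged probability space, take independent $U_j$ with density $g(x)\propto((x-1)(2-x))_+^{2J}$, and define the labels

$$
w_j=\min(\delta,U_jZ_j).
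$$

A label records roughly how close an observation is to the frontier. Call $j$ *low* if $w_j<\delta$, in which case $w_j/2\le Z_j\le w_j$. By (A.1), the number $N$ of low indices has bounded moments of every order.

Call $i\in Q$ *free* if there is a vector $\mathbf e$ such that

$$
|\mathbf e|\le1,\qquad \langle\mathbf e,\Phi_i\rangle\ge v,\qquad \delta|\langle\mathbf e,\Phi_j\rangle|\le w_j\ \text{ for all low } j\ne i. \tag{A.2}
$$

Otherwise call it *locked*. Thus $i$ is free when the frontier can move by $v\delta$ at $X_i$ without much disturbing the other extremes. This property depends only on the design and on $(w_j)_{j\neq i}$.

The first proposition shows that free observations carry almost no information.

**Proposition A.1.** *For $i\in Q$, $\ \big\|\mathbb E[\Psi(Z_i)\mathbb 1_{\{i\text{ free}\}}\mid\mathcal G_Q]\big\|_2\le Cn^{-2}$.*

*Proof.* By Jensen's inequality, we may also condition on $\theta$ and $(w_j)_{j\ne i}$. Fix the design and these labels so that $i$ is free, and take $\mathbf e$ as in (A.2). The remaining relevant observations are $V_j=Z_j+\delta\langle\xi,\Phi_j\rangle$. Let $g_j$ be the conditional density of $Z_j$ given $w_j$, and put

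$$
P(\xi,V)=\phi(\xi)\prod_{j\ne i}g_j(V_j-\delta\langle\xi,\Phi_j\rangle).
$$

We use Lemma A.4(iii) and integrate by parts $J$ times in $\xi$, in the direction $\mathbf e$. The $L^1$ norm of $\mathbb E[\Psi(Z_i)\mid V]$ is then

$$
\int\Big|\int H^{(J)}(V_i-\delta\langle\xi,\Phi_i\rangle)P(\xi,V)\,d\xi\Big|\,dV\le(v\delta)^{-J}\|H\|_1\|\partial_{\mathbf e}^JP\|_1\le Cn^{-J\eta}\|\partial_{\mathbf e}^JP\|_1, \tag{A.3}
$$

where the last norm is over $\xi$ and $(V_j)_{j\ne i}$. We bound the derivatives of order $k\le J$ of the factors of $P$. Those of $\phi$ have bounded $L^1$ norm.

If $j$ is low, then $g_j(z)\propto f_\epsilon(z)g(w_j/z)/z$. Lemma A.4(ii) gives $\|g_j^{(k)}\|_1\le Cw_j^{-k}$. By (A.2), the derivatives of this factor along $\mathbf e$ have bounded $L^1(dV_j)$ norm.

The other indices share the density $g_*(z)\propto f_0(z)\omega(z/\delta)$, where $\omega(x)=\mathbb P(U_jx\ge1)$. The function $\omega$ is $0$ below $1/2$ and $1$ above $1$, and it has a zero of order $2J+1$ at $1/2$. Hence $(\omega^{(k)})^2\le C\omega$, and (A.1) gives

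$$
\delta^{2k}\int (g_*^{(k)})^2/g_*\le C/m,\qquad 1\le k\le J.
$$

Consider the product of all these factors. Its $k$th derivative, divided by the product itself, is a sum of terms

$$
\text{const}\times\prod_j(-\delta\langle\mathbf e,\Phi_j\rangle)^{k_j}\,\frac{g_*^{(k_j)}}{g_*}(Z_j),\qquad \sum_jk_j=k.
$$

Terms with different supports $\{j:k_j>0\}$ are orthogonal, because $\int g_*^{(l)}=0$ for $l\ge1$. There are at most $(Cm)^p$ supports of size $p\le k$. Each carries boundedly many terms, of second moment at most $Cm^{-p}$. The sum is therefore bounded in $L^2$, so the derivative of the product has bounded $L^1$ norm.

Leibniz's rule now yields $\|\partial_{\mathbf e}^JP\|_1\le C(N+2)^J$. Averaging (A.3), the conditional expectation has $L^1$ norm at most $Cn^{-8}$. Its $L^3$ norm is bounded, and $\|\cdot\|_2\le\|\cdot\|_1^{1/4}\|\cdot\|_3^{3/4}$ concludes the proof. □

The second proposition shows that locking is about as rare as a close pair of extremes. Let $N_Q$ be the number of locked indices in $Q$.

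**Proposition A.2.** *(i) If $i$ is locked, some $j\ne i$ has $\chi_j=1$ and $Z_j\le w_j<v\delta$.*

*(ii) The bound $\mathbb EN_Q\le Cm^2(v\delta)^\alpha v^{D'(1-\eta)}$ always holds with $D'=0$. It holds with $D'=D$ if the design is random or if $mv^D\ge1$.*

*(iii) If $s\le1$, $mv^D\to0$ and the design points are at least $n^{-1/d}/L$ apart, then $N_Q=0$ for large $n$.*

*Proof.* If $s>1$, try $\mathbf e=(v,0,\dots,0)$. If $s\le1$, try the coordinate vector of the small cube containing $y_i$. In both cases $\langle\mathbf e,\Phi_i\rangle=v$ and $|\langle\mathbf e,\Phi_j\rangle|\le v$. So (A.2) can only fail if some $j\ne i$ has $\langle\mathbf e,\Phi_j\rangle\ne0$ and $w_j<v\delta$. This proves (i). Since $\mathbb P(w_j<v\delta)\le C(v\delta)^\alpha$, it also proves (ii) with $D'=0$.

If $s\le1$, this $j$ satisfies $\|y_j-y_i\|_\infty\le2\varrho$, and $\varrho^d\asymp v^D$. Under either condition in (ii), the expected number of such neighbours is at most $Cmv^D$. Under the conditions in (iii), there are none. As the labels are independent of the design, the case $s\le1$ is complete.

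Let $s>1$, so that $D=d$. Put

$$
\mathbf M=\mathrm{Id}+\sum_{j\text{ low}}(\delta/w_j)^2\,\Phi_j\Phi_j^{\mathsf T},
$$

and define $\mathbf M_i$ in the same way without the index $i$. If $\Phi_i^{\mathsf T}\mathbf M_i^{-1}\Phi_i\ge v^2$, the vector $\mathbf e=\mathbf M_i^{-1}\Phi_i/(\Phi_i^{\mathsf T}\mathbf M_i^{-1}\Phi_i)^{1/2}$ has $\mathbf e^{\mathsf T}\mathbf M_i\mathbf e=1$ and satisfies (A.2). A locked index therefore has

$$
(1,y_i)\in\mathcal E_i=\{z:z^{\mathsf T}\mathbf M_i^{-1}z\le v^2\}\subset\mathcal E=\{z:z^{\mathsf T}\mathbf M^{-1}z\le v^2\}.
$$

Adding $zz^{\mathsf T}$ to a matrix that dominates the identity multiplies its determinant by at most $1+|z|^2$. So both ellipsoids have volume at most

$$
\Omega=Cv^{d+1}\prod_{j\text{ low}}(C\delta/w_j).
$$

Each ellipsoid contains the cone with vertex $0$ over its section by the hyperplane $\{(1,y):y\in\mathbb R^d\}$. That section thus has $d$-dimensional volume at most $(d+1)\Omega$.

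For a random design, condition on all labels and on $(X_j)_{j\ne i}$, which determine $\mathcal E_i$. The probability that $(1,y_i)\in\mathcal E_i$ is at most $C(1\wedge\Omega)$.

For a fixed design with $mv^d\ge1$, divide $[-1/2,1/2]^d$ into cubes of side $1/\lceil1/v\rceil$, each containing at most $Cmv^d$ points $y_i$. Since $\mathcal E$ contains the ball of radius $v$, the cubes meeting its section lie in the section of $(1+\sqrt d)\mathcal E$. Hence $N_Q\le Cm(1\wedge\Omega)$.

In both cases, (i) and $1\wedge\Omega\le\Omega^{1-\eta}$ give

$$
\mathbb EN_Q\le Cm\sum_j\mathbb E\big[\Omega^{1-\eta}\mathbb 1_{\{w_j<v\delta\}}\big].
$$

For $0<x\le1$, we have $\mathbb E[(\delta/w_j)^{1-\eta}\mathbb 1_{\{w_j<x\delta\}}]\le C\delta^\alpha x^{\alpha-1+\eta}$. This is where $\alpha\ge1$ is needed. By independence of the labels and (A.1),

$$
\mathbb EN_Q\le Cm^2v^{(d+1)(1-\eta)}\,\delta^\alpha v^{\alpha-1+\eta}\,(1+C\delta^\alpha)^{Cm}\le Cm^2(v\delta)^\alpha v^{d(1-\eta)}.\qquad\square
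$$

The third proposition shows that a locked extreme is hard to recognise, because the frontier could as well be lower. Let $\Xi_Q=\sum_{i\in Q}|\Psi(Z_i)|\mathbb 1_{\{i\text{ locked}\}}$.

**Proposition A.3.** $\ \big\|\mathbb E[\Xi_Q\mid\mathcal G_Q]\big\|_2^2\le Cn^{2\eta}v^{2\alpha-1}(v\delta)^\alpha\,\mathbb EN_Q+Cn^{-2}$.

*Proof.* Let $A=\{j:Z_j\le v\delta\}$, and let $B$ be the event that at least two indices of $A$ have $\chi_j=1$. By Proposition A.2(i), $\Xi_Q=0$ outside $B$. Put

$$
\Theta=2^{|A|}\max\Big\{1,\ \frac{\phi(\theta)}{\phi(\theta-1)}\prod_{j\notin A}\frac{f_0(Z_j)}{f_0(Z_j+\delta\chi_j)}\Big\},\qquad G=\{\Theta\le n^\eta\}.
$$

*Step 1: all moments of $\Theta$ are bounded.* This is clear for $2^{|A|}$, by (A.1), and for $\phi(\theta)/\phi(\theta-1)=e^{1/2-\theta}$. Regard the product as one over all $j$, with factor $1$ for $j\in A$, so that the factors are independent. A factor is at most $1$ if $Z_j\le\delta$. For $z>\delta$ and $0\le x\le\delta$,

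$$
\Big(\frac{f_0(z)}{f_0(z+x)}\Big)^p=1-px\frac{f_0'(z)}{f_0(z)}+O\big(\delta^2(1+z^{-2})\big).
$$

By (A.1), the $p$th moment of each factor is at most $1+p\delta f_0(\delta)+C/m\le1+C/m$. There are at most $Cm$ factors, and Hölder's inequality completes the step.

*Step 2: the conditional probability of $B\cap G$.* Let $\mathcal G'=\mathcal G_Q\vee\sigma(\xi)$. Given $\mathcal G'$, the variables $V_j'=Z_j+\delta\theta\chi_j$ are known, and $\theta$ has density

$$
q(\theta)\propto\phi(\theta)\prod_jf_\epsilon(V_j'-\delta\theta\chi_j).
$$

Take a value $\theta$ with $q(\theta)>0$ at which $B\cap G$ holds. We compare $q(\theta-x)$ with $q(\theta)$ for $x\in[0,1]$.

The factors with $j\notin A$ involve only $f_0$. Their product with $\phi$ is log-concave in $x$, so it is at least the smaller of its values at $x=0$ and $x=1$. By Lemma A.4(ii), each factor with $j\in A$ is multiplied by at least $1/2$, and two of them by at least $\frac12(x/v)^{\alpha-1}$. Therefore

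$$
q(\theta-x)\ge n^{-\eta}(x/v)^{2\alpha-2}q(\theta).
$$

Integrating over $x$ gives $q(\theta)\le Cn^\eta v^{2\alpha-2}$. On $B$, the quantity $\min_{j:\chi_j=1}V_j'-\delta\theta$ lies in $[0,v\delta]$, which confines $\theta$ to an interval of length $v$. Hence

$$
\mathbb P(B\cap G\mid\mathcal G')\le1\wedge Cn^\eta v^{2\alpha-1}. \tag{A.4}
$$

*Step 3: conclusion.* By Lemma A.4(iii) and (A.1), the independent sum $\sum_{i\in Q}|\Psi(Z_i)|$ has bounded moments of every order, and so has $\Xi_Q$. With Step 1 and Markov's inequality, this gives

$$
\mathbb E[\Xi_Q^2\mathbb 1_{G^c}]\le Cn^{-2},\qquad \mathbb E\Xi_Q^2\le n^\eta\,\mathbb E\Xi_Q+Cn^{-2}.
$$

Since $Z_i$ is independent of whether $i$ is locked, $\mathbb E\Xi_Q\le C(v\delta)^\alpha\mathbb EN_Q$. Finally, by the Cauchy–Schwarz inequality,

$$
\mathbb E[\Xi_Q\mathbb 1_G\mid\mathcal G']^2\le\mathbb P(B\cap G\mid\mathcal G')\,\mathbb E[\Xi_Q^2\mid\mathcal G'].
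$$

Take expectations, use (A.4), and pass from $\mathcal G'$ to $\mathcal G_Q$ by Jensen's inequality. □

### A.3. Proofs of main results

**Proof of Theorem 4.1.** By Chernoff's inequality, with probability tending to one every cell contains at least $nh^d/C$ points of $I_1$. Note that $Y_i-q_\mu(X_i)=b(X_i)(Z_i-z_\mu)$. The probability that $|e_{Q,\mu}(q_\mu)|>h^s$ is then at most $\exp(-nh^{d+s\alpha}/C)$ for $\mu=0$, by (H.3). For the quartiles in case (ii), it is at most $2\exp(-nh^{d+2s}/C)$, by (H.4) and Hoeffding's inequality.

By a union bound, with probability tending to one $|e_{Q,\mu}(q_\mu)|\le h^s$ for all $Q$, and hence $|e_{Q,\mu}(\hat q_\mu)|\le h^s$ for all $Q$. The difference $e_{Q,\mu}(q_\mu)-e_{Q,\mu}(\hat q_\mu)$ lies between two values of $\hat q_\mu-q_\mu$ on $Q$. By continuity, $Q$ contains a point where $|\hat q_\mu-q_\mu|\le2h^s$. Lemma A.1 applies to $\hat q_\mu-q_\mu$ and proves (i).

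In case (ii), the $i$th ratio defining $\hat\lambda$ is

$$
\frac{z_{1/4}-Z_i+O(h^s)}{z_{3/4}-z_{1/4}+O(h^s)}.
$$

All $Z_i$ are positive, and $\min_{I_1}Z_i\le(\log n/n)^{1/\alpha}$ with probability tending to one. So $|\hat\lambda-\lambda|\le C\delta$. The result follows from

$$
\check a-a=(1+\hat\lambda)(\hat q_{1/4}-q_{1/4})-\hat\lambda(\hat q_{3/4}-q_{3/4})-(\hat\lambda-\lambda)(q_{3/4}-q_{1/4}).\qquad\square
$$

In the next two proofs we condition on the design, the split and the observations in $I_1$. We work on the event where $|I_2|\ge n/3$ and the assumed bounds on $\Delta=a-\hat a$ hold. The residuals $R_i=b_iZ_i+\Delta_i$ are then independent, where $b_i=b(X_i)$ and $\Delta_i=\Delta(X_i)$.

**Proof of Theorem 4.2.** By (H.3), $\mathbb Ee^{-yZ}=c\Gamma(\alpha)y^{-\alpha}(1+O(y^{-\beta}))$ as $y\to\infty$. For fixed $j$, it follows that

$$
\mathbb ES_n(jt)=A_nj^{-\alpha}\{M(jt)+O(t^{-\beta})\},\qquad A_n=c\Gamma(\alpha)t^{-\alpha}\sum_{i\in I_2}b_i^{-\alpha}\asymp k_n.
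$$

Here $M$ is the Laplace transform of the probability measure with masses proportional to $b_i^{-\alpha}$ at the points $\Delta_i$. Lemma A.2 gives

$$
\sum_jp_j\log\mathbb ES_n(jt)=\alpha+O(t^{-\beta}+(t\delta)^J).
$$

Moreover, $\operatorname{cov}(S_n(jt),S_n(lt))=\mathbb ES_n((j+l)t)+O(nt^{-2\alpha})\sim A_n(j+l)^{-\alpha}$. Chebyshev's inequality proves (i).

The summands of $S_n(jt)$ are bounded and $A_n\to\infty$. Lindeberg's theorem, the delta method and $S_n(t)/A_n\to1$ in probability prove (ii). The variance is positive because it equals $\Gamma(\alpha)^{-1}\int_0^\infty(\sum_jp_jj^\alpha e^{-jz})^2z^{\alpha-1}dz$. □

**Proof of Theorem 4.3.** With probability tending to one, each index belongs to at most $Cnh^d$ pairs, and $|\mathcal P|\ge n^2r^d/C$. For a fixed design, the last bound follows from $2|\mathcal P|\ge|I_2|^2r^d-|I_2|$. For a random design, it follows from $\mathbb E|\mathcal P|\asymp n^2r^d$ and $\operatorname{var}|\mathcal P|\le C(n^2r^d+n^3r^{2d})$. We work on this event.

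Let $\varphi_i(y)=\mathbb E[W(R_i/\bar\delta)e^{\mathrm iyR_i}]$. Since $\Delta_i=o(\bar\delta)$, Lemma A.3 gives, for $y\asymp t$,

$$
\varphi_i(y)=c\Gamma(\alpha)e^{\mathrm i\pi\alpha/2}(b_iy)^{-\alpha}e^{\mathrm iy\Delta_i}\{1+O(B_n)\}.
$$

The summand $T_{ij}$ of $T_n(t)$ has mean $\operatorname{Re}\int_1^2\varphi_i(tx)\overline{\varphi_j(tx)}\,dx$. Hence, for $l\le J+1$,

$$
\mathbb ET_n(lt)=A_n'\,l^{-2\alpha}\Big\{\int\cos(lty)\Lambda(dy)+O(B_n)\Big\},\qquad A_n'\asymp|\mathcal P|\,t^{-2\alpha}.
$$

Here $\Lambda$ is the law of $x(\Delta_i-\Delta_j)$ when $((i,j),x)\in\mathcal P\times[1,2]$ has weight proportional to $(b_ib_jx^2)^{-\alpha}$. By (4.1), it is supported within $C\delta(r/h)^{s\wedge1}$ of $0$. Lemma A.2 gives $\frac12\sum_lp_l\log\mathbb ET_n(lt)=\alpha+O(B_n)$.

For the variance, note that $\mathbb P(R_j\le2\bar\delta)\le C\bar\delta^\alpha$, and that the density of $R_j$ below $2\bar\delta$ is at most $C\bar\delta^{\alpha-1}$. As $K\in L^2$, we get $\mathbb ET_{ij}^2\le C\bar\delta^{2\alpha-1}/t$. By the Cauchy–Schwarz inequality, $\mathbb E[T_{ij}\mid Z_i]^2\le C\bar\delta^\alpha\,\mathbb E[T_{ij}^2\mid Z_i]$. Two summands sharing one index thus have covariance at most $C\bar\delta^{3\alpha-1}/t$. It follows that

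$$
\operatorname{var}T_n(lt)\le C|\mathcal P|(1+nh^d\bar\delta^\alpha)\,\bar\delta^{2\alpha-1}/t\le CV_nA_n'^2,
$$

and Chebyshev's inequality concludes the proof. □

**Proof of Theorems 4.4 and 4.5: attainability.** We first construct a pilot estimator. Use $\hat q_0$ with $nh^{d+s\alpha_{\max}}\asymp\log^2n$, and (3.1) with $J=1$ and $t=h^{-s/2}$. By Theorems 4.1 and 4.2, its error is uniformly $O_{\mathbb P}(n^{-c'})$ for some $c'>0$. Round it to the nearest point $\alpha_0$ of the grid $\{1+k/\log n:k\ge0\}$.

With probability tending to one, $\alpha_0$ is one of the at most three grid points within $1/\log n$ of $\alpha$. By a union bound, we may treat $\alpha_0$ as deterministic. Exchanging $\alpha_0$ and $\alpha$ in the powers of $n$ below changes them only by bounded factors.

Now choose $nh^{d+s\bar\alpha_0}\asymp\log^2n$. Take $\hat a=\hat q_0$ if $\alpha_0\le2$ and $\hat a=\check a$ otherwise. Then (4.1) holds with $\delta=h^s\vee(\log n/n)^{1/\alpha_0}$. Let $\zeta$ be $\zeta_D$ for a random design and $\zeta_D\wedge(\bar\alpha/D)$ for a fixed one, evaluated at $\alpha_0$. Fix a small $\eta>0$, and fix $J$ so large that $\delta^{J\eta}\le1/n$.

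*Case $\zeta\le3\eta$.* Use (3.1) with $t=n^{1/(\alpha_0+2\beta)}\wedge\delta^{\eta-1}$. By Theorem 4.2, the error is

$$
O_{\mathbb P}\big(n^{-\beta/(\alpha+2\beta)}+\delta^{\beta(1-\eta)}\big). \tag{A.5}
$$

*Case $\zeta>3\eta$.* Here $\bar\alpha_0+\tau\ge\alpha_0+2\beta$, so $\delta=h^s$ for large $n$. Use (3.2) with $\bar\delta=\delta\log n$ and

$$
t=\delta^{-(1+\zeta-2\eta)},\qquad (r/h)^{s\wedge1}\asymp\delta^{\zeta-\eta}.
$$

Then $B_n=O(\delta^{\beta(1+\zeta-2\eta)}+1/n)$. Since $n^2h^d\ge\delta^{-2\bar\alpha-\tau}/C$ and $\zeta\le\zeta_D$,

$$
V_n\le(\log n)^C\,\delta^{\tau-2(\alpha-2)_+-\zeta(4\alpha+D-1)}\le(\log n)^C\,\delta^{2\beta(1+\zeta)}.
$$

As $\bar\delta^{2\alpha-1}t^{4\alpha-1}\ge1$, this also shows that $n^2r^d\to\infty$. For a fixed design, $nr^d\ge\delta^{-\bar\alpha+D(\zeta-\eta)}/C\to\infty$. So Theorem 4.3 applies.

In both cases the error is $O_{\mathbb P}(n^{-\kappa(\alpha,\zeta)+C_0\eta})$, with $C_0$ independent of $\eta$. Since $\eta$ is arbitrary, the exponent is attainable. □

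**Proof of Theorems 4.4 and 4.5: lower bounds.** We use the method of two fuzzy hypotheses [16]. Let $\mathbb P_\epsilon$ be the law of the data when $b\equiv1$, the errors have the density $f_\epsilon$ of Lemma A.4, and $a$ follows a given prior. For any event $E$ depending on the data, the derivative of $\mathbb P_\epsilon(E)$ in $\epsilon$ is $\mathbb E[\mathbb 1_E\sum_i\Psi(Z_i)]$. Hence

$$
\|\mathbb P_{\epsilon_n}-\mathbb P_0\|_{TV}^2\le\epsilon_n^2\sup_{\epsilon\le\epsilon_n}\mathcal I_\epsilon,\qquad 
\mathcal I_\epsilon=\Big\|\mathbb E\Big[\sum_i\Psi(Z_i)\,\Big|\,\text{data}\Big]\Big\|_2^2. \tag{A.6}
$$

Suppose that this bound tends to zero and that the prior mass of $\mathcal H(L)$ tends to one. Then every estimator errs by at least $\epsilon_n/2$ with probability at least $1/2-o(1)$, for some triple in $\mathcal M$ with exponent $\alpha$ or $\alpha+\epsilon_n$.

First take $a\equiv0$ and $u=n^{-1/(\alpha+2\beta)}$. Then $\epsilon_n^2\mathcal I_\epsilon\le C\epsilon_n^2nu^\alpha\to0$. So $\beta/(\alpha+2\beta)$ cannot be exceeded.

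Next take the prior and scales of Paragraph A.2. For a random design, we apply (A.6) conditionally on the allocation of points to cells, whose law does not depend on $\epsilon$. Put

$$
\Upsilon_Q=\mathbb E\Big[\sum_{i\in Q}\Psi(Z_i)\,\Big|\,\mathcal G_Q\Big].
$$

This is a function of the design and of $(Z_j+a_Q(X_j))_{j\in Q^*}$. Given the design, the $\Upsilon_Q$ are centred, and two of them are independent when their cubes $Q^*$ share no cell. By Jensen's inequality,

$$
\mathcal I_\epsilon\le\mathbb E\Big(\sum_Q\Upsilon_Q\Big)^2\le9^d\sum_Q\mathbb E\Upsilon_Q^2.
$$

Split each $\Upsilon_Q$ into free and locked indices. There are at most $n$ indices and $n$ cells, so Propositions A.1 and A.3 give

$$
\mathcal I_\epsilon\le C/n+Cn^{2\eta}v^{2\alpha-1}(v\delta)^\alpha\sum_Q\mathbb EN_Q. \tag{A.7}
$$

Insert Proposition A.2(ii). Using $\epsilon_n\le(v\delta_0)^\beta$, $h^{-d}m^2\asymp\delta_0^{-\tau-2\bar\alpha}$ and $v=\delta_0^\nu$, we obtain

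$$
\epsilon_n^2\mathcal I_\epsilon\le o(1)+Cn^{2\eta}\,\delta_0^{\,2\beta+2(\alpha-2)_+-\tau+\nu\{4\alpha+2\beta-1+D'(1-\eta)\}}.
$$

This tends to zero for every $\nu>\zeta_{D'}$, once $\eta$ is small enough. On the other hand,

$$
\epsilon_n=n^{-\beta(1+\nu)/(\bar\alpha+\tau)-\beta\eta+o(1)}.
$$

Let $\eta\downarrow0$ and $\nu\downarrow\zeta_{D'}$. Together with the first bound, this shows that $\kappa(\alpha,\zeta_{D'})$ cannot be exceeded whenever Proposition A.2(ii) holds with $D'$ for $\nu$ close to $\zeta_{D'}$.

The choice $D'=D$ is allowed for a random design, which completes Theorem 4.4. The choice $D'=0$ is always allowed, which gives Theorem 4.5(iii). For a fixed design with $\zeta_D<\bar\alpha/D$, taking $\nu<\bar\alpha/D$ gives $mv^D\to\infty$, so $D'=D$ is allowed.

In the remaining case of Theorem 4.5(ii), we have $\zeta_D\ge\bar\alpha/D$, $s\le1$ and a separated design. Take $\nu>\bar\alpha/D$. By Proposition A.2(iii) and (A.7), $\mathcal I_\epsilon\le C/n$. Letting $\eta\downarrow0$ and $\nu\downarrow\bar\alpha/D$ completes the proof. □

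**Proof of Corollary 4.1.** Put $\tau_1=2\beta+(\alpha-2)_+$, so that $\bar\alpha+\tau_1=\alpha+2\beta$. If $\tau<\tau_1$ at $\alpha^*$, then $\zeta_D=0$ near $\alpha^*$, and the first term of (A.5) dominates when $\eta$ is small. If $\tau>\tau_1$ at $\alpha=\alpha^*$, then

$$
1+\zeta_0<1+\frac{\tau-\tau_1}{\alpha+2\beta}=\frac{\bar\alpha+\tau}{\alpha+2\beta}.
$$

Thus $\kappa(\alpha,\zeta_0)<\beta/(\alpha+2\beta)$, and the previous proof shows that $\kappa(\alpha,\zeta_0)$ cannot be exceeded for either kind of design. □

## References

[1] Ag Ahmad, A., Deme, E. H., Diop, A., Girard, S. and Usseglio-Carleve, A. (2020). Estimation of extreme quantiles from heavy-tailed distributions in a location-dispersion regression model. *Electronic Journal of Statistics*, 14, 4421–4456.

[2] Daouia, A., Florens, J.-P. and Simar, L. (2010). Frontier estimation and extreme value theory. *Bernoulli*, 16, 1039–1063.

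[3] Delaigle, A., Hall, P. and Meister, A. (2008). On deconvolution with repeated measurements. *The Annals of Statistics*, 36, 665–685.

[4] Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

[5] Drees, H., Neumeyer, N. and Selk, L. (2016). Hypotheses tests in boundary regression models. arXiv:1408.3979.

[6] Einmahl, J. H. J., de Haan, L. and Zhou, C. (2016). Statistics of heteroscedastic extremes. *Journal of the Royal Statistical Society: Series B*, 78, 31–51.

[7] Florens, J.-P., Simar, L. and Van Keilegom, I. (2014). Frontier estimation in nonparametric location-scale models. *Journal of Econometrics*, 178, 456–470.

[8] Girard, S., Guillou, A. and Stupfler, G. (2012). Estimating an endpoint with high order moments in the Weibull domain of attraction. *Statistics and Probability Letters*, 82, 2136–2144.

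[9] Girard, S., Stupfler, G. and Usseglio-Carleve, A. (2021). Extreme conditional expectile estimation in heavy-tailed heteroscedastic regression models. *The Annals of Statistics*, 49, 3358–3382.

[10] de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer.

[11] Hall, P. and Van Keilegom, I. (2009). Nonparametric "regression" when errors are positioned at end-points. *Bernoulli*, 15, 614–633.

[12] Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *The Annals of Statistics*, 12, 1079–1084.

[13] Jirak, M., Meister, A. and Reiß, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. *The Annals of Statistics*, 42, 1970–2002.

[14] Narcowich, F. J., Ward, J. D. and Wendland, H. (2005). Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Mathematics of Computation*, 74, 743–763.

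[15] Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *The Annals of Statistics*, 48, 3589–3618.

[16] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
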